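\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\P{\mathbf{P}}
\def\Y{\mathbf{Y}}
\def\bx{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\ba{\mathbf{a}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\df{{\rm def}}

\begin{document}

\title[Joint+marginal with many parameters]{The joint+marginal hierarchy with many independent parameters: disintegration at polylogarithmic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Lasserre's joint+marginal hierarchy for parametric polynomial optimization when the number $p$ of parameters is large. The parameters $\y$ are independent, with densities bounded below on $[-1,1]$, and the variables are subject to box constraints. The objective and the other constraints are arbitrary polynomials in the variables and the parameters.
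We prove that every feasible solution of the relaxation of order $i$ can be disintegrated with respect to all $p$ parameters at once. Up to degree $2d$, it is the average over $\ba$ of pseudo-moment sequences that satisfy, with root mean square error $\eta$, the order-$d$ relaxation of the problem localized to $\Vert\y-\ba\Vert_\infty\leq\delta$. For fixed $d$ and a fixed density bound, it suffices that $i$ be polynomial in $1/\delta$ and in the \emph{logarithms} of $1/\eta$ and of the problem size.

For fixed $\delta$, one semidefinite program of quasi-polynomial size therefore matches, up to a small error, the average bound given by the exponentially many relaxations on an overlapping grid, provided their certificates have polynomially bounded norm. For stochastic linear programs with any number of stages, the same order yields a nonanticipative policy that is nearly optimal and nearly feasible in mean square. Examples show that the order must grow with $\log p$ and with $1/\delta$, and that the lower bound on the densities cannot be dropped.
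\end{abstract}

\keywords{Parametric polynomial optimization; moment relaxations; disintegration; multistage stochastic programming}
\subjclass{90C22, 90C23, 90C31, 90C15}

\maketitle

\section{Introduction}

A parametric optimization problem is a family of problems $\P_\y$ on $\R^n$, one for each $\y$ in a set $\Y\subset\R^p$. The obvious way to study such a family is to lay a grid on $\Y$ and treat the cells one by one, at a cost exponential in $p$. The \emph{joint+marginal} approach of Lasserre \cite{jm} replaces the grid with a single semidefinite program. Its unknowns are the moments, up to degree $2i$, of a joint distribution of $(\bx,\y)$ whose marginal on $\Y$ is a prescribed probability measure $\varphi$. As $i\to\infty$ one recovers the optimal value function in $L_1(\varphi)$ and, when the minimizers are unique, their distribution. The reason is that the limit is a measure, and a measure can be \emph{disintegrated} into its conditional distributions given $\y$.

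The relaxation of order $i$ has size $(n+p)^{O(i)}$, so whether it does better than a grid depends on how $i$ grows with $p$. In \cite{jm} the method is recommended mainly for one or two parameters. The convergence rates in \cite{stl,zok} concern the limit $i\to\infty$ for a fixed problem. However, in optimization with uncertain data there is often one parameter per cost coefficient, as in the persistency problem \cite{bnt}, or several parameters per period, as in multistage stochastic programming. At a finite order one has only pseudo-moments. These can be conditioned on one variable at the price of a few degrees (see e.g. \cite{brs}), and so conditioning on all the parameters seems to require an order proportional to $p$.

Related questions arise in the study of lower bounds for semidefinite programming. Lee, Raghavendra and Steurer \cite{lrs} approximate positive semidefinite matrix functions on the discrete cube by squares of low degree. The pseudo-calibration method of Barak et al. \cite{clique} builds pseudo-moments for a random instance by truncating a conditional density, and Hopkins et al. \cite{hkprss} compare relaxations of noise-tolerant problems with low-degree matrix polynomials of the data. Closest to our proof are the recent works of Kothari and Lin \cite{kl} and of \cite{bi}. They obtain exponential lower bounds by showing that, after noise, a positive semidefinite matrix function on the cube is close to a positive semidefinite polynomial of low degree. That noise resamples a fraction of the coordinates. It does not keep $\y$ near its nominal value, which matters as soon as $\y$ enters the constraints.

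In this paper we show that, for independent parameters with densities bounded below, pseudo-moments can be conditioned on approximate values of all $p$ parameters at an order that is only polylogarithmic in $p$.

\subsection*{Contribution}
We take $\Y=[-1,1]^p$ and a product measure $\varphi$ whose factors have densities bounded below, and we assume that box constraints are part of the description. No convexity, uniqueness or constraint qualification is required, except where stated.

(a) We prove a disintegration theorem at finite order (Theorem \ref{th-main}). Every feasible solution $\z$ of the joint+marginal relaxation is, up to degree $2d$, the $\varphi$-average of sequences $\z(\ba)$ given by an explicit linear formula. With root mean square error $\eta$, the sequence $\z(\ba)$ is feasible for the order-$d$ relaxation in which $\y$ is confined to $\Vert\y-\ba\Vert_\infty\leq\delta$. For a fixed density bound, the order needed is
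\[2d+O\big(\delta^{-10}\log^7(N/\delta\eta)\big),\]
where $N$ bounds the size of \emph{one} local relaxation.

(b) By duality, local Putinar certificates of norm at most $\Gamma$ can be replaced with one global certificate, with a loss of $2\Gamma\eta$ in the mean (Theorem \ref{th-dual}). This gives a polynomial lower approximation of the optimal value function. If the local relaxations also certify quadratic growth around the minimizers, one approximates the minimizers and the persistency of boolean variables (Corollary \ref{cor-sol}).

(c) When the problem is linear in $\bx$, each variable may be restricted to depend on a prescribed set of parameters. The disintegration respects these restrictions, and it yields a policy that is nearly optimal and nearly feasible in mean square (Theorem \ref{th-stage}). For sums of maxima of affine functions, the optimal expected cost is obtained up to $4\delta$ times the cost of doubling the noise, plus a term proportional to $\eta$ (Corollary \ref{cor-stage}). The number of stages and the state dimension are both unrestricted. In comparison, the known bounds for scenario trees are exponential in the former \cite{sn}, and those for dual dynamic programming are exponential in the latter \cite{lan}. High-accuracy solution is $\#$P-hard already with two stages \cite{hkw}. Polynomial decision rules computed by semidefinite programming were proposed in \cite{bk}; we know of no earlier guarantee for them at polylogarithmic degree.

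(d) Two examples show that an order $\Omega(\log p)$ and an order $\Omega(1/\delta)$ can be necessary. Without the lower bound on the densities, the order may have to be linear in $p$.

Thus, for fixed $d$, $\delta$ and density bound, and with $\Gamma$, $1/\eta$ and the number of constraints polynomial in $n+p$, one program of size $(n+p)^{O(\log^7(n+p))}$ does the work of about $\delta^{-p}$ programs. This is a statement on the size of semidefinite programs. The exponents have not been optimized, and we make no claim on bit complexity or on numerical performance.

\section{A related family of local relaxations}

For $g=\sum g_{\alpha\beta}\bx^\alpha\y^\beta\in\R[\bx,\y]$ let
\[\Vert g\Vert:=\sum\vert g_{\alpha\beta}\vert,\qquad \Lambda(g):=\sum\vert\beta\vert\,\vert g_{\alpha\beta}\vert .\]
So $\Lambda(g)$ measures the dependence of $g$ on $\y$. The Frobenius norm of a matrix $A$ is written $\vert A\vert$. For symmetric $A$, $A=A_+-A_-$ is the decomposition into positive and negative parts. The letters $c,C$ denote positive absolute constants, which may change from line to line.

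\subsection*{The parametric optimization problem}
Given $f,h_1,\ldots,h_m\in\R[\bx,\y]$, let
\[\K:=\{(\bx,\y):h_k(\bx,\y)\geq0,\ k=1,\ldots,m\},\qquad \K_\y:=\{\bx:(\bx,\y)\in\K\}.\]
For $\y\in\Y:=[-1,1]^p$, problem $\P_\y$ reads $J(\y):=\inf\{f(\bx,\y):\bx\in\K_\y\}$. The following is in force throughout.

\begin{assumption}\label{ass}
{\rm (i)} $\varphi=\varphi_1\otimes\cdots\otimes\varphi_p$, where each $\varphi_j$ is a probability measure on $[-1,1]$ with density at least $\nu/2$, for some $\nu\in(0,1]$.

{\rm (ii)} All the polynomials $1-x_k^2$ and $1-y_j^2$ belong to the list $(h_k)$, and $\Vert h_k\Vert\leq2$ for every $k$.
\end{assumption}

The uniform distribution has $\nu=1$. The bound on $\Vert h_k\Vert$ is only a normalization. An equality constraint is written as two inequalities.

\subsection{The joint+marginal relaxations}
A sequence $\z=(z_{\alpha\beta})$ defines the linear functional $L_\z(g):=\sum g_{\alpha\beta}z_{\alpha\beta}$. With $\bv_r$ the vector of monomials in $(\bx,\y)$ of degree at most $r$, let $\M_r(g\,\z):=L_\z(g\,\bv_r\bv_r^\top)$. Put $h_0:=1$ and $v_k:=\lceil(\deg h_k)/2\rceil$. The joint+marginal relaxation of order $i$ is
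\begin{equation}\label{primal}
\begin{array}{rll}
\rho_i:=&\displaystyle\inf_\z&L_\z(f)\\
&\mbox{s.t.}&\M_{i-v_k}(h_k\,\z)\succeq0,\quad k=0,\ldots,m,\\
&&L_\z(\y^\beta)=\gamma_\beta:=\int_\Y\y^\beta d\varphi,\quad\vert\beta\vert\leq2i.
\end{array}
\end{equation}
If every $\K_\y$ is nonempty then $\rho_i\leq\rho:=\int_\Y J\,d\varphi$; see \cite{jm}.

By the box constraints, $L_\z(\mu^2)$ does not increase when a monomial $\mu$ of degree less than $i$ is multiplied by a variable. Together with $\M_i(\z)\succeq0$ this gives
\begin{equation}\label{bounded}
\vert z_{\alpha\beta}\vert\leq z_{00}\qquad\mbox{whenever }\vert\alpha\vert+\vert\beta\vert\leq2i,
\end{equation}
and $z_{00}=1$ in (\ref{primal}).

\subsection{Local relaxations}
Fix an integer $d\geq\max[(\deg f)/2,\max_kv_k]$ and a radius $\delta\in(0,1/4]$. For $\ba\in\Y$, the box of radius $\delta$ around $\ba$ is described by the polynomials
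\[g_{j,\ba}(\y):=\delta^2-(y_j-a_j)^2,\qquad j=1,\ldots,p.\]
For a sequence $\bu$ of degree $2d$, let $\M(\bu,\ba)$ be the block diagonal matrix with blocks
\[\M_{d-v_k}(h_k\,\bu),\quad k=0,\ldots,m;\qquad\M_{d-1}(g_{j,\ba}\,\bu),\quad j=1,\ldots,p.\]
Its size is at most
\[N:=(m+p+1)\binom{n+p+d}{d}.\]
The conditions $u_{00}=1$ and $\M(\bu,\ba)\succeq0$ define the usual moment relaxation \cite{las01} of order $d$ for the part of $\K$ that lies above this box. We measure their violation by the \emph{defect}
\[\df(\bu,\ba):=\vert\M(\bu,\ba)_-\vert.\]

A \emph{certificate at $\ba$} for a polynomial $g$ is an identity
\[g=\sum_{k=0}^mh_k\,\bv_{d-v_k}^\top X_k\bv_{d-v_k}+\sum_{j=1}^pg_{j,\ba}\,\bv_{d-1}^\top X'_j\bv_{d-1},\qquad X_k,X_j'\succeq0.\]
Its \emph{norm} is $\vert X\vert$, where $X$ is the block diagonal matrix formed by the $X_k$ and $X'_j$. Since $L_\bu(g)=\langle X,\M(\bu,\ba)\rangle$, a certificate of norm at most $\Gamma$ implies
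\begin{equation}\label{weak}
L_\bu(g)\geq-\Gamma\,\df(\bu,\ba)\qquad\mbox{for every }\bu.
\end{equation}

The local relaxation certifies that $\y$ may be frozen at $\ba$ with a small error.

\begin{lem}\label{freeze}
If $\deg g\leq d$, then both polynomials $\delta\Lambda(g)\pm(g(\bx,\y)-g(\bx,\ba))$ have a certificate at $\ba$ of norm at most $4d\Lambda(g)/\delta$.
\end{lem}
\begin{proof}
By telescoping, $\bx^\alpha(\y^\beta-\ba^\beta)$ is a sum of $\vert\beta\vert$ terms $b\,\mu\,(y_j-a_j)$, where $\vert b\vert\leq1$ and $\mu$ is a monomial of degree less than $d$. We have
\[2\delta\,\big(\delta\pm\mu\,(y_j-a_j)\big)=\big(\delta\mu\pm(y_j-a_j)\big)^2+\delta^2(1-\mu^2)+g_{j,\ba}.\]
Telescoping again, $1-\mu^2$ is a sum of fewer than $d$ box constraints, each multiplied by the square of a monomial. So $\delta\pm\mu(y_j-a_j)$ has a certificate of trace at most $4d/\delta$, and by convexity so has $\delta+b\mu(y_j-a_j)$. Add these certificates with the weights $\vert g_{\alpha\beta}\vert$, and use $\vert X\vert\leq{\rm tr}\,X$.
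\end{proof}

\subsection{Disintegration at finite order}
For $\eta\in(0,1]$ let
\begin{equation}\label{order}
i(\delta,\eta):=2d+C_*\,\nu^{-2}\delta^{-10}\log^7\Big(\frac{N}{\nu\delta\eta}\Big),
\end{equation}
where $C_*$ is a sufficiently large absolute constant. Our main result is the following.

\begin{thm}\label{th-main}
Let Assumption \ref{ass} hold and let $i\geq i(\delta,\eta)$. There is a polynomial $\kappa(\ba,\y)$, of degree at most $i$ in $\y$ and depending only on $\varphi,\nu,\delta,\eta,N$, with the following properties. For any feasible solution $\z$ of (\ref{primal}), define $\z(\ba)$ by
\[L_{\z(\ba)}(g):=L_\z\big(g(\bx,\y)\,\kappa(\ba,\y)\big),\qquad\deg g\leq2d,\quad\ba\in\Y.\]
Then:

{\rm (a)} $L_{\z(\ba)}(1)=1$ for every $\ba$, and $\displaystyle L_\z(g)=\int_\Y L_{\z(\ba)}(g)\,d\varphi(\ba)$ whenever $\deg g\leq2d$.

{\rm (b)} $\displaystyle\int_\Y\df(\z(\ba),\ba)^2\,d\varphi(\ba)\leq\eta^2$.

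{\rm (c)} For $I\subset\{1,\ldots,p\}$, the polynomial $\int\kappa(\ba,\y)\prod_{j\notin I}d\varphi_j(y_j)$ does not depend on $(a_j)_{j\notin I}$. Moreover $L_{\z(\ba)}(y_j)$ is a function $\hat y_j(a_j)$ of $a_j$ alone, and $\vert\hat y_j(a_j)-a_j\vert\leq2\delta$.
\end{thm}

Section \ref{appendix} is devoted to the proof.

\begin{rem}
The sets $\K_\y$ are not assumed to be nonempty. If $-1$ has a certificate of norm at most $\Gamma$ at every $\ba$ in a set of $\varphi$-measure larger than $(\Gamma\eta)^2$, then by (\ref{weak}) and Theorem \ref{th-main} the relaxation (\ref{primal}) is infeasible for $i\geq i(\delta,\eta)$. This quantifies the emptiness test mentioned in \cite{jm}.
\end{rem}

\section{Relaxations of polylogarithmic order}

In this section $i\geq i(\delta,\eta)$. Given a feasible solution $\z$ of (\ref{primal}), write
\[e(\ba):=\df(\z(\ba),\ba),\qquad\hat x_k(\ba):=L_{\z(\ba)}(x_k),\]
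and let $\xi(\ba)$ be the projection of $\hat\bx(\ba)$ onto $[-1,1]^n$. By Theorem \ref{th-main}(b), $\int e\,d\varphi\leq\eta$. The identity $2(1\pm x_k)=(1\pm x_k)^2+(1-x_k^2)$ and (\ref{weak}) give
\begin{equation}\label{clip}
\vert\hat x_k(\ba)-\xi_k(\ba)\vert\leq2e(\ba).
\end{equation}

\subsection{The optimal value function}
Let $Q_i$ be the cone of polynomials $\sum_{k=0}^m\sigma_kh_k$, where the $\sigma_k$ are sums of squares and $\deg\sigma_kh_k\leq2i$.

\begin{thm}\label{th-dual}
Let $\lambda\in L_1(\varphi)$ and $\Gamma>0$. Assume that for almost all $\ba\in\Y$ the polynomial $f-\lambda(\ba)$ has a certificate at $\ba$ of norm at most $\Gamma$. Then:

{\rm (a)} $\rho_i\geq\int_\Y\lambda\,d\varphi-\Gamma\eta$.

{\rm (b)} There is $\hat J\in\R[\y]$ with $f-\hat J\in Q_i$ and $\int_\Y\hat J\,d\varphi\geq\int_\Y\lambda\,d\varphi-2\Gamma\eta$. In particular $\hat J\leq J$ on $\Y$ and, if every $\K_\y$ is nonempty,
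\[\int_\Y\vert J-\hat J\vert\,d\varphi\leq\int_\Y(J-\lambda)\,d\varphi+2\Gamma\eta.\]
\end{thm}
\begin{proof}
(a) By (\ref{weak}), $L_{\z(\ba)}(f)\geq\lambda(\ba)-\Gamma e(\ba)$. Integrate and use Theorem \ref{th-main}(a).

(b) The dual of (\ref{primal}) maximizes $\int\hat J\,d\varphi$ subject to $f-\hat J\in Q_i$. By (\ref{bounded}), every nonzero linear functional that is nonnegative on $Q_i$ is positive at $1$. So $1$ is an interior point of $Q_i$, and so is $f+b$ for large $b\in\R$. The dual therefore satisfies Slater's condition. Its value is $\rho_i$, and (b) follows from (a).
\end{proof}

\begin{rem}[Comparison with a grid]
Choose $\lceil1/\delta\rceil^p$ grid points $\mathbf b$ such that every $\ba\in\Y$ has $\Vert\ba-\mathbf b\Vert_\infty\leq\delta$ for one of them. Solve the relaxation of order $d$ on each of the overlapping cells of radius $2\delta$ around these points. Since
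\[4\delta^2-(y_j-b_j)^2=2g_{j,\ba}+2\big(\delta^2-(a_j-b_j)^2\big)+(y_j-2a_j+b_j)^2,\]
a certificate on the cell of $\mathbf b$ is also a certificate at $\ba$, with norm multiplied by at most $Cp$. So Theorem \ref{th-dual} applies to the piecewise constant lower bound $\lambda$ computed on the grid.
\end{rem}

When only the objective depends on the parameters, one may compare directly with the relaxations of the individual problems $\P_\ba$.

\begin{cor}\label{cor-cost}
Let $\deg f\leq d$, and assume that no $h_k$ involves $\y$, apart from the $1-y_j^2$. Assume that for almost all $\ba$, the order-$d$ relaxation of $\P_\ba$, in the variables $\bx$ alone, proves the bound $J(\ba)\geq\lambda(\ba)$ by a certificate of norm at most $\Gamma$, where $\lambda\in L_1(\varphi)$. Then
\[\rho_i\geq\int_\Y\lambda\,d\varphi-\delta\Lambda(f)-\big(\Gamma+4d\Lambda(f)/\delta\big)\,\eta.\]
\end{cor}
\begin{proof}
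Add the certificate of Lemma \ref{freeze} to that of $f(\bx,\ba)-\lambda(\ba)$, and apply Theorem \ref{th-dual}(a).
\end{proof}

\subsection{Optimal solutions and persistency}
Call $x_k$ \emph{boolean} if $x_k^2-x_k=0$ is one of the constraints. Its persistency is the probability that it equals $1$ in the optimal solution.

\begin{cor}\label{cor-sol}
Let every $\K_\y$ be nonempty and let $\bx^*(\cdot)$ be a measurable selection of minimizers. Assume that, for some $\mu>0$, $\epsilon\geq0$ and almost all $\ba$, the polynomial
\[f-J(\ba)+\epsilon-\mu\Vert\bx-\bx^*(\ba)\Vert_2^2\]
has a certificate at $\ba$ of norm at most $\Gamma$. If $\z$ is optimal in (\ref{primal}), then both
\[\int_\Y\Vert\xi(\y)-\bx^*(\y)\Vert_2^2\,d\varphi\qquad\mbox{and}\qquad\sum_{x_k\ {\rm boolean}}\big\vert L_\z(x_k)-\varphi(\{x_k^*=1\})\big\vert\]
are at most $(\epsilon+\Gamma\eta)/\mu+4n\eta$.
\end{cor}
\begin{proof}
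Put $s_k(\ba):=L_{\z(\ba)}((x_k-x^*_k(\ba))^2)$. As $L_\z(f)\leq\rho$, integrating (\ref{weak}) gives $\int\sum_ks_k\,d\varphi\leq(\epsilon+\Gamma\eta)/\mu$. Also $L_{\z(\ba)}((x_k-b)^2)\geq-2e(\ba)$ whenever $\vert b\vert\leq1$. Expanding the square around $\xi_k$,
\[s_k\geq-2e+2(\hat x_k-\xi_k)(\xi_k-x_k^*)+(\xi_k-x_k^*)^2.\]
The middle term is nonnegative because $\xi_k$ is the projection of $\hat x_k$. This proves the first bound.

If $x_k$ is boolean then $L_{\z(\ba)}(x_k^2-x_k)=0$, so $\vert\hat x_k-x_k^*\vert=\vert s_k\vert$. For every $k$ we have $\vert s_k\vert\leq s_k+4e$. Sum over $k$, integrate, and use $\int\hat x_k\,d\varphi=L_\z(x_k)$.
\end{proof}

For instance, let $f=\bx^\top H\bx+\mathbf c(\y)^\top\bx$ with $H\succeq\mu I$ and $\deg f\leq d$, to be minimized on a fixed polytope. By the Karush--Kuhn--Tucker conditions and Lemma \ref{freeze}, the hypothesis holds with $\epsilon=\delta\Lambda(f)$. The size of the Lagrange multipliers enters only through $\Gamma$, and hence affects the required order only through its logarithm.

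\subsection{Parameters revealed in stages}
Suppose now that $x_k$ must be chosen knowing only the parameters $(y_j)_{j\in I_k}$, where $I_1,\ldots,I_n$ are given subsets of $\{1,\ldots,p\}$. Nested sets give a multistage stochastic program, but the sets may be arbitrary. A \emph{policy} is a measurable map $\Y\to[-1,1]^n$ whose $k$-th coordinate depends only on $(y_j)_{j\in I_k}$. Let $\rho^I$ be the infimum of the expected cost over the policies with values in $\K_\y$ for almost all $\y$.

Add to (\ref{primal}) the linear equations
\begin{equation}\label{nonant}
L_\z(x_k\,\y^{\beta}\y^{\beta'})=\gamma_{\beta'}\,L_\z(x_k\,\y^\beta),\qquad\vert\beta\vert+\vert\beta'\vert<2i,
\end{equation}
for all $\beta$ supported in $I_k$ and $\beta'$ supported outside $I_k$. Call $\rho_i^I$ the resulting optimal value. The moments of a feasible policy satisfy (\ref{nonant}), so $\rho_i^I\leq\rho^I$. In the next theorem $h$ ranges over the constraints other than the box constraints.

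\begin{thm}\label{th-stage}
Let $f$ and every $h$ be affine in $\bx$ and of total degree at most $d$. Let $\z$ satisfy the constraints of (\ref{primal}) and (\ref{nonant}).

{\rm (a)} The map $\xi$ is a policy. It satisfies
\begin{align*}
\int_\Y f(\xi(\y),\y)\,d\varphi&\leq L_\z(f)+\delta\Lambda(f)+6d^2\Vert f\Vert\,\eta/\delta,\\
h(\xi(\y),\y)&\geq-\delta\Lambda(h)-13d^2e(\y)/\delta\qquad\mbox{for all $h$ and all }\y\in\Y,
\end{align*}
where $\int e^2d\varphi\leq\eta^2$.

{\rm (b)} Assume in addition that $\varphi$ is uniform, that $f$ and every $h$ are affine in $(\bx,\y)$, and that $\theta:=1-4\delta>0$. Then there are a policy $\xi'$ and a function $e'\geq0$ with $\int(e')^2d\varphi\leq\eta^2$ such that
\[\int_\Y f(\xi'(\y),\theta\y)\,d\varphi\leq L_\z(f)+2\Vert f\Vert\eta,\qquad h(\xi'(\y),\theta\y)\geq-5e'(\y)\]
for all $h$ and almost all $\y$.
\end{thm}
\begin{proof}
(a) By (\ref{nonant}), the value $\hat x_k(\ba)=L_\z(x_k\kappa(\ba,\y))$ does not change if $\kappa$ is first integrated with respect to $(y_j)_{j\notin I_k}$. So $\xi$ is a policy, by Theorem \ref{th-main}(c).

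If $g$ is affine in $\bx$ then $L_{\z(\ba)}(g(\cdot,\ba))=g(\hat\bx(\ba),\ba)$. If also $\deg g\leq d$, then Lemma \ref{freeze}, (\ref{weak}), (\ref{clip}) and $\Lambda(g)\leq d\Vert g\Vert$ give
\[\vert L_{\z(\ba)}(g)-g(\xi(\ba),\ba)\vert\leq\delta\Lambda(g)+6d^2\Vert g\Vert\,e(\ba)/\delta.\]
For $g=f$, integrate. For $g=h$, use $\Vert h\Vert\leq2$ and $L_{\z(\ba)}(h)\geq-e(\ba)$.

(b) For affine $g$ we have $L_{\z(\ba)}(g)=g(\hat\bx(\ba),\hat\y(\ba))$. By (\ref{clip}),
\begin{equation}\label{affine}
f(\xi(\ba),\hat\y(\ba))\leq L_{\z(\ba)}(f)+2\Vert f\Vert e(\ba),\qquad h(\xi(\ba),\hat\y(\ba))\geq-5e(\ba).
\end{equation}
With $a_j$ uniform, $\hat y_j(a_j)$ has mean zero by Theorem \ref{th-main}(a). By Theorem \ref{th-main}(c), its quantile function $F^{-1}$ satisfies $\vert F^{-1}(s)-(2s-1)\vert\leq2\delta$. Hence for $t\in[0,1]$,
\[\int_t^1F^{-1}(s)\,ds\geq t(1-t)-2\delta\min[t,1-t]\geq\theta\,t(1-t)=\int_t^1\theta\,(2s-1)\,ds.\]
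So $\hat y_j(a_j)$ dominates $\theta y_j$ in the convex order. By Strassen's theorem the two laws have a martingale coupling; see \cite[\S3.A]{ss}. That is, there is a pair $(y_j,a_j)$ with uniform marginals such that $\E[\hat y_j(a_j)\,\vert\,y_j]=\theta y_j$.

Take these $p$ pairs independent, and set $\xi'(\y):=\E[\xi(\ba)\,\vert\,\y]$ and $e'(\y):=\E[e(\ba)\,\vert\,\y]$. By independence $\xi'$ is a policy. Conditioning (\ref{affine}) on $\y$ gives the result.
\end{proof}

In (b) the only effect of $\delta$ is to rescale the noise; no error of size $\delta$ accumulates from one stage to the next. This gives a two-sided bound on the optimal value. Let
\[G(\bx,\y):=\sum_{l=1}^{n'}\max_r\,g_{lr}(\bx,\y),\]
with finitely many affine functions $g_{lr}$, scaled by a common factor so that $\Vert g_{lr}\Vert\leq1$. With $\varphi$ uniform, let $V(\theta)$ be the infimum of $\int G(\bx(\y),\theta\y)\,d\varphi$ over all policies $\bx(\cdot)$. After elimination of the states, this covers linear systems with independent uniform additive noise, bounded controls depending on past noise, and convex piecewise affine costs.

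\begin{cor}\label{cor-stage}
Let $\delta<1/4$ and $d=2$. Introduce variables $x'_l\in[-1,1]$ with full information, the constraints $x'_l-g_{lr}\geq0$, and the objective $f:=\sum_lx_l'$. For this problem and $i\geq i(\delta,\eta)$,
\[0\leq V(1)-\rho_i^I\leq4\delta\,\big(V(2)-V(1)\big)+7n'\eta.\]
\end{cor}
\begin{proof}
Here $\rho^I=V(1)$, which gives the first inequality. Theorem \ref{th-stage}(b) yields $V(1-4\delta)\leq\rho_i^I+2n'\eta+5n'\eta$. The function $V$ is convex, because $G$ is convex and the policies form a convex set. So $V(1)-V(1-4\delta)\leq4\delta(V(2)-V(1))$.
\end{proof}

\subsection{Illustrative examples}
Both examples use the same observation. If a law $\varphi'$ on $\Y$ has the same moments as $\varphi$ up to degree $2i$, then $\rho_i\leq\int J\,d\varphi'$.

\begin{ex}[The order must grow with $\log p$]
Let $\varphi$ be uniform. Split $p=100\,r\,2^r$ parameters into $2^r$ blocks of length $100r$, and let $\bar y_l$ be the average of block $l$. Minimize $f:=-\sum_lx_l^2\,\bar y_l$ on the unit ball. Then $J(\y)=-\max[0,\max_l\bar y_l]$, and
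\[f-J(\ba)+\delta=(\delta-J(\ba))\Big(1-\sum_lx_l^2\Big)+\sum_lx_l^2\,(-J(\ba)-\bar a_l)+\sum_lx_l^2\,(\delta-\bar y_l+\bar a_l).\]
As $2\delta(\delta-y_j+a_j)=(\delta-y_j+a_j)^2+g_{j,\ba}$, this is a certificate with $d=2$ and norm polynomial in $p/\delta$. By Theorem \ref{th-dual}, any fixed accuracy is reached at order $O(\log^7p)$.

On the other hand, the Gilbert--Varshamov bound provides an $r\times100r$ binary matrix in which any $\lfloor r/20\rfloor$ columns are linearly independent over $\mathbb F_2$. A random combination of its rows gives a sign vector that is $\lfloor r/20\rfloor$-wise uniform, and that has all signs positive with probability at least $2^{-r}$. Define $\varphi'$ by using independent copies of this vector for the signs in the blocks, and independent uniform absolute values.

With probability at least $1-1/{\rm e}$ some block has only positive signs, so $\int J\,d\varphi'\leq-0.31$. The subgaussian maximal inequality gives
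\[\rho\geq-\big(2\log(2^r+1)/(100r)\big)^{1/2}\geq-0.17.\]
Hence $\rho-\rho_i>1/10$ as long as $2i\leq r/20$, and $r$ is of order $\log p$.
\end{ex}

\begin{ex}[The roles of $\delta$ and $\nu$]
Let $\varphi$ be uniform and $x_0:=1$. Minimize $x_p$ subject to $x_j^2=1$ and $y_jx_{j-1}x_j\geq0$, $j=1,\ldots,p$. Almost everywhere $J(\y)=\prod_j{\rm sign}\,y_j$, so $\rho=0$. The law $d\varphi'=(1-J)\,d\varphi$ has the same moments as $\varphi$ in degree less than $p$. Hence $\rho_i=-1$ for $4\leq2i<p$.

Suppose that $\vert a_j\vert\geq2\delta$ for all $j$. Put $s_j:={\rm sign}\,a_j$, $t_j:=s_1\cdots s_jx_j$ and $b_j:=(t_j-t_{j-1})^2$. Modulo the equations $x_j^2=1$,
\[-\delta b_j=b_j\,y_jx_{j-1}x_j+b_j\,\big(\delta+s_j(y_j-a_j)\big)+b_j\,(\vert a_j\vert-2\delta),\]
and $x_p-J(\ba)=-J(\ba)(t_p-1)^2/2$. Moreover $p\sum_jb_j-(t_p-1)^2$ is a sum of squares. So $x_p-J(\ba)$ has a certificate at $\ba$ with $d=3$ and norm polynomial in $p/\delta$. For all other $\ba$ use the bound $\lambda(\ba)=-1$.

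With $\delta=1/(20p)$ this gives $\int\lambda\,d\varphi\geq-1/10$. Therefore the order in Theorem \ref{th-dual} must be at least $1/(40\delta)$. If instead each $\varphi_j$ is uniform on $\{1/2\leq\vert y_j\vert\leq1\}$, then the local relaxations with $\delta=1/4$ are exact for $\varphi$-almost all $\ba$, while still $\rho_i=\rho-1$ for $4\leq2i<p$. So the lower bound on the densities cannot be removed.
\end{ex}

\section{Appendix}\label{appendix}

We now prove Theorem \ref{th-main}. The polynomial $\kappa$ is a truncation of the kernel of a short random walk in each coordinate. Each step of the walk allows one to extract a square from a positive semidefinite matrix function and to reduce what remains by a constant factor. The extracted squares are then approximated by squares of low degree.

For scalar or matrix functions on a probability space, $\Vert A\Vert_r:=(\E\vert A\vert^r)^{1/r}$. Operators act on matrix functions entrywise. We write $X\asymp X'$ when $cX\leq X'\leq CX$. A function on a product space is \emph{$D$-local} if it is a sum of functions, each of which depends on at most $D$ coordinates.

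\subsection{Two lemmas on products of Markov chains}
For $j=1,\ldots,p$ let $P_j$ be a Markov operator that preserves a probability measure $w_j$ on a finite set. Assume that for some $\tau\in(0,1]$,
\begin{equation}\label{gap}
\Vert F\Vert_2^2-\Vert P_jF\Vert_2^2\geq\tau\,\Var(F)\qquad\mbox{for all $F$ and all }j.
\end{equation}
Let $P:=P_1\otimes\cdots\otimes P_p$. We have to approximate $P$ in $L_4$, for which orthogonal truncation is not suitable. The use of complex noise and conformal maps for this purpose follows \cite{mn,ei}.

\begin{lem}\label{l4}
For every integer $D\geq1$ there is a real linear operator $\Pi$, with values in the $D$-local functions, such that for every real function $F$,
\[\Vert PF-\Pi F\Vert_4\leq C\tau^{-2}\exp(-c\tau^2D)\,\Vert F\Vert_4.\]
\end{lem}
\begin{proof}
For $b,v\in\C$ let
\[\Delta(b,v):=\vert v\vert^4-\vert b\vert^4-4\,{\rm Re}\big(\vert b\vert^2\bar b\,(v-b)\big)=2\vert b\vert^2\vert v-b\vert^2+(\vert v\vert^2-\vert b\vert^2)^2.\]
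By distinguishing whether or not $\vert b\vert$ and $\vert v\vert$ are within a factor $2$ of each other, one checks that
\[\Delta(b,v)\asymp(\vert b\vert^2+\vert v-b\vert^2)\,\vert v-b\vert^2\asymp\big\vert\,\vert v\vert v-\vert b\vert b\,\big\vert^2.\]
For a complex random variable $F$ put $H(F):=\E\vert F\vert^4-\vert\E F\vert^4$. Since $\E\Delta(b,F)=H(F)+\Delta(b,\E F)$, the minimum of $\E\Delta(b,F)$ over $b$ equals $H(F)$ and is attained at $b=\E F$. From now on write $b:=\E F$ and $g:=F-b$. As $v\mapsto\vert v\vert v$ maps $\C$ onto $\C$, we obtain
\begin{equation}\label{H}
H(F)\asymp\E\,(\vert b\vert^2+\vert g\vert^2)\vert g\vert^2\asymp\Var(\vert F\vert F).
\end{equation}
In particular,
\begin{equation}\label{H2}
H(b+\zeta g)\leq C\vert\zeta\vert^2H(F)\qquad\mbox{for }\vert\zeta\vert\leq2.
\end{equation}

\emph{Step 1: a domain of contractions.} Let $R_\zeta F:=b+\zeta g$. Let $\Omega$ be the set of $\zeta\in\C$ such that $R_\zeta$ is a contraction of complex $L_4$ on every finite probability space. This set is convex and bounded. By (\ref{H2}) it contains a disc around $0$.

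Now let $\zeta=1-\epsilon$ with $\vert\epsilon\vert\leq1$. Then
\[\Vert F-\epsilon g\Vert_4^4=\Vert F\Vert_4^4-4\,{\rm Re}\big(\epsilon\,\E[\vert F\vert^2\bar Fg]\big)+\E\Delta(F,F-\epsilon g),\]
and the last term is at most $C\vert\epsilon\vert^2H(F)$. With $F_s:=b+sg$, and since $\E g=0$,
\[\E[\vert F\vert^2\bar Fg]=\E\int_0^1\big(2\vert F_s\vert^2\vert g\vert^2+\bar F_s^{\,2}g^2\big)\,ds.\]
We have $\int_0^1\vert F_s\vert^2ds\geq c(\vert b\vert^2+\vert g\vert^2)$ and $2\cos(3\pi/10)>1$. So if $\vert\arg\epsilon\vert\leq3\pi/10$, then ${\rm Re}(\epsilon\,\E[\vert F\vert^2\bar Fg])\geq c\vert\epsilon\vert H(F)$. It follows that, for an absolute $r_0\in(0,1/2)$,
\[\{1-\epsilon:\ \vert\epsilon\vert\leq2r_0,\ \vert\arg\epsilon\vert\leq3\pi/10\}\subset\Omega.\]

Let $\psi$ be a conformal map of the unit disc onto the interior of $\Omega$, with $\psi(0)=0$. The function $-\log\vert\psi^{-1}(1-\epsilon)\vert$ is positive and harmonic on the sector $0<\vert\epsilon\vert<r_0$, $\vert\arg\epsilon\vert<\pi/4$. On the arc of this sector it is bounded below by a positive constant. The harmonic function ${\rm Re}\,\epsilon^2$ vanishes on the two radii. By the maximum principle,
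\begin{equation}\label{green}
\vert\psi^{-1}(1-\epsilon)\vert\leq\exp(-c\epsilon^2)\qquad\mbox{for real }\epsilon\in(0,r_0).
\end{equation}

\emph{Step 2: extrapolating $P_j$.} Let $\E_j$ be the expectation for $w_j$, and put
\[\tilde P_j:=\E_j+(1+\epsilon_0)(P_j-\E_j),\qquad\epsilon_0:=c_0\tau.\]
We claim that $\tilde P_j$ is a contraction of complex $L_4$ if the absolute constant $c_0<r_0$ is small enough. Let $F':=\vert F\vert F$. Apply (\ref{H}) to each transition law of $P_j$ and average. Using (\ref{gap}), and then (\ref{H}) again, we get
\[\Vert F\Vert_4^4-\Vert P_jF\Vert_4^4\geq c\,\big(\Vert F'\Vert_2^2-\Vert P_jF'\Vert_2^2\big)\geq c\tau H(F).\]
On the other hand, $s\mapsto\Vert b+sP_jg\Vert_4^4$ is convex. So by (\ref{H2}) and Jensen's inequality,
\[\Vert\tilde P_jF\Vert_4^4-\Vert P_jF\Vert_4^4\leq\epsilon_0H(b+2P_jg)\leq C\epsilon_0H(P_jF)\leq C\epsilon_0H(F).\]
The claim follows.

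\emph{Step 3: truncation.} For $\vert\zeta\vert<1$ consider
\[W(\zeta):=\bigotimes_{j=1}^pR_{\psi(\zeta)}\tilde P_j=\sum_{S\subset\{1,\ldots,p\}}\psi(\zeta)^{\vert S\vert}\bigotimes_{j\in S}(\tilde P_j-\E_j)\bigotimes_{j\notin S}\E_j.\]
This is holomorphic in $\zeta$, and by Fubini's theorem each $W(\zeta)$ is a contraction of $L_4$. By Cauchy's estimates its Taylor coefficients $W_k$ have norm at most $1$. Since $\psi(0)=0$, $W_k$ takes its values in the $k$-local functions.

Finally $P=W(\zeta_0)$ with $\zeta_0:=\psi^{-1}(1/(1+\epsilon_0))$, and $\vert\zeta_0\vert\leq\exp(-c\tau^2)$ by (\ref{green}). Let $\Pi$ be the real part of $\sum_{k\leq D}\zeta_0^kW_k$. The error is at most $\vert\zeta_0\vert^{D+1}/(1-\vert\zeta_0\vert)$, as required.
\end{proof}

The next lemma extracts squares repeatedly. For resampling noise on the cube, approximations of this kind are in \cite{kl,bi}, and \cite{kl} also proceeds by a recursive decomposition.

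\begin{lem}\label{squares}
Let $\omega\in(0,1/2)$, and let $t\geq2\log_2(1/\omega)$ and $D\geq C\tau^{-2}\log(1/\tau\omega)$ be integers. For every function $A$ with values in the positive semidefinite matrices of size at most $N$, there is a finite sum $Z$ of terms $GG^\top$, where each $G$ has $D$-local entries, such that
\[\Vert P^tA-Z\Vert_2\leq12\sqrt N\,\omega\,\Vert A\Vert_2.\]
\end{lem}
\begin{proof}
For $X,X'\succeq0$ one has the Powers--St{\o}rmer inequality \cite{ps}
\[\vert(X-X')^2\vert\leq\vert X^2-X'^2\vert.\]
Indeed, if $v$ is a unit eigenvector of $X-X'$ with eigenvalue $\mu$, then $\vert v^\top(X^2-X'^2)v\vert=\vert\mu\vert\,v^\top(X+X')v\geq\mu^2$. Square this and sum over an orthonormal eigenbasis.

Define $A_0:=A$, $G_l:=P(A_l^{1/2})$ and $A_{l+1}:=PA_l-G_l^2$. If $s',s''$ are independent one-step transitions from $s$, then
\[A_{l+1}(s)=\tfrac12\,\E\big(A_l^{1/2}(s')-A_l^{1/2}(s'')\big)^2\succeq0.\]
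Take $s$ stationary. Jensen's inequality and the inequality above give
\[\Vert A_{l+1}\Vert_2^2\leq\tfrac14\,\E\vert A_l(s')-A_l(s'')\vert^2=\tfrac12\big(\Vert A_l\Vert_2^2-\Vert PA_l\Vert_2^2\big)\leq\tfrac12\Vert A_l\Vert_2^2.\]
Consequently
\[P^tA=\sum_{l<t}P^{t-1-l}(G_l^2)+A_t,\qquad\Vert A_t\Vert_2\leq\omega\Vert A\Vert_2.\]

By Lemma \ref{l4}, $P-\Pi$ has norm at most $\omega$ on $L_4$. The same holds for matrix functions, as one sees by pairing them with a standard Gaussian matrix. Let $\tilde G_l:=\Pi(A_l^{1/2})$, which is symmetric and $D$-local. Since $\vert A_l^{1/2}\vert^2={\rm tr}\,A_l\leq\sqrt N\vert A_l\vert$,
\[\Vert G_l^2-\tilde G_l^2\Vert_2\leq\Vert G_l-\tilde G_l\Vert_4\,(\Vert G_l\Vert_4+\Vert\tilde G_l\Vert_4)\leq3\omega\sqrt N\,2^{-l/2}\Vert A\Vert_2.\]
So $Z:=\sum_{l<t}P^{t-1-l}(\tilde G_l^2)$ satisfies the stated bound. Finally, $P$ is a convex combination of finitely many operators $F\mapsto F(T_1(s_1),\ldots,T_p(s_p))$, with deterministic maps $T_j$. These operators are multiplicative and preserve $D$-locality. Hence $Z$ has the required form.
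\end{proof}

\subsection{The kernel}
Let $\ell:=\log(N/\nu\delta\eta)$ and $\omega:=\exp(-C_0\ell)$, where the absolute constant $C_0$ is chosen at the end. Let $t:=\lceil2\log_2(1/\omega)\rceil$. Let $q$ be the least multiple of $4$ such that
\[4t/q\leq\delta/4\qquad\mbox{and}\qquad4\exp(-q\delta^2/128)\leq\omega.\]
Thus $q\asymp\delta^{-2}\log(1/\omega)$.

For $y\in[-2,2]$ let $\varepsilon_1,\ldots,\varepsilon_q$ be independent signs with mean $y/2$. Let $U$ be the projection of $(2/q)\sum_l\varepsilon_l$ onto $[-1,1]$. It takes its values in the grid $\{-1,-1+4/q,\ldots,1\}$. The functions $\chi_s(y):={\rm Prob}(U=s)$ are polynomials of degree at most $q$. They sum to $1$ and are nonnegative on $[-2,2]$. By Stirling's formula, $\chi_s(y)\geq c/\sqrt q$ when $y\in[-1,1]$ and $\vert y-s\vert\leq1/\sqrt q$. Hence
\[w_j(s):=\int\chi_s\,d\varphi_j\geq w_*:=c\nu/q.\]

Let $P_j$ move from $s$ to each neighbouring grid point with probability $w_*/(4w_j(s))$, and stay at $s$ otherwise. This chain is reversible for $w_j$, and it stays put with probability at least $1/2$. The left side of (\ref{gap}) is the mean conditional variance of $F$ after one step. It is therefore at least
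\[\frac{w_*}8\sum_{s<1}\vert F(s+4/q)-F(s)\vert^2\geq\frac{w_*}{8q}\,\Var(F).\]
So (\ref{gap}) holds with $\tau:=w_*/(8q)\asymp\nu/q^2$. Fix $D:=\lceil C\tau^{-2}\log(1/\tau\omega)\rceil$ as in Lemma \ref{squares}, and define
\begin{align*}
k_j(y,a)&:=\sum_{s,s'}\chi_s(y)\,P_j^t(s,s')\,\frac{\chi_{s'}(a)}{w_j(s')},\\
\kappa(\ba,\y)&:=\sum_{\vert S\vert\leq D}\ \prod_{j\in S}\big(k_j(y_j,a_j)-1\big).
\end{align*}
The degree of $\kappa$ in $\y$ is at most $Dq$. We need three properties of these kernels.

First, by stationarity,
\begin{equation}\label{k1}
\int k_j(y,a)\,d\varphi_j(y)=\int k_j(y,a)\,d\varphi_j(a)=1.
\end{equation}

Second, for $\vert y\vert\leq1+\delta/8$ and $\vert a\vert\leq1$,
\begin{equation}\label{k2}
0\leq k_j(y,a)\leq1/w_*,\qquad\mbox{and}\qquad k_j(y,a)\leq\omega/w_*\ \mbox{ if }\vert y-a\vert\geq\delta.
\end{equation}
To see the last bound, note that $P_j^t(s,s')>0$ forces $\vert s-s'\vert\leq\delta/4$. So $\vert s-y\vert$ or $\vert s'-a\vert$ is at least $3\delta/8$. In either case $(2/q)\sum_l\varepsilon_l$ must deviate from its mean by at least $\delta/4$. By Hoeffding's inequality this has probability at most $2\exp(-q\delta^2/128)\leq\omega/2$.

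Third, let $\mathcal K$ and $\mathcal K_D$ be the integral operators on $L_2(\varphi)$ with kernels $\prod_jk_j(y_j,a_j)$ and $\kappa(\ba,\y)$, where the integration is in $\ba$. Then $\mathcal K=BP^tB^*$. Here $BF(\y):=\E F(U_1,\ldots,U_p)$, and the $U_j$ are generated independently from the $y_j$ as above. Both $B$ and its adjoint $B^*$ are conditional expectations, so they are contractions of $L_2$ and preserve positive semidefiniteness.

The $j$-th factor of $\mathcal K$ fixes the constants. By (\ref{gap}) it maps the functions of mean zero to themselves with norm at most $(1-\tau)^{1/2}$. In the orthogonal (Hoeffding) decomposition of $L_2(\varphi)$, indexed by the sets $S$, the operator $\mathcal K_D$ equals $\mathcal K$ on the summands with $\vert S\vert\leq D$ and vanishes on the others. Therefore
\begin{equation}\label{k3}
\Vert\mathcal KA-\mathcal K_DA\Vert_2\leq(1-\tau)^{D/2}\Vert A\Vert_2\leq\omega\Vert A\Vert_2.
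\end{equation}

Put $r:=\lceil C\log(Dq/\omega)\rceil$ and $D_*:=Dqr+2q+2$. Let $\Sigma_k$ be the cone of finite sums of terms $GG^\top$, where $G$ is a matrix polynomial in $\y$ of degree at most $k$.

\begin{lem}\label{sos}
Let $A$ be a continuous function on $\Y$ with values in the positive semidefinite matrices of size at most $N$. Let $g_\ba$ be either the constant $1$, or $g_{j,\ba}$ for a fixed $j$. Then the matrix polynomial
\[\Phi(\y):=\int_\Y g_\ba(\y)\,\kappa(\ba,\y)\,A(\ba)\,d\varphi(\ba)\]
is at distance at most $C\sqrt N\,\omega\,w_*^{-1}\Vert A\Vert_2$ from $\Sigma_{D_*}$ in $L_2(\varphi)$.
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{first}
{\rm dist}(\mathcal KA,\Sigma_{Dqr})\leq C\sqrt N\,\omega\,\Vert A\Vert_2.
\end{equation}
Lemma \ref{squares}, applied to $B^*A$, gives $Z$ with $\Vert\mathcal KA-BZ\Vert_2\leq12\sqrt N\omega\Vert A\Vert_2$. Consider one term $GG^\top$ of $Z$. As a function of the $pq$ signs $\varepsilon_{jl}$, the matrix $G(U_1,\ldots,U_p)$ is a multi-affine polynomial of degree at most $Dq$. Expand it around the means of the signs:
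\[G=\sum_{\vert T\vert\leq Dq}G_T(\y)\prod_{(j,l)\in T}(\varepsilon_{jl}-y_j/2),\qquad\deg G_T\leq Dq-\vert T\vert.\]
By independence,
\[B(GG^\top)(\y)=\sum_TG_T(\y)G_T(\y)^\top\prod_{(j,l)\in T}(1-y_j^2/4).\]
Replace each factor $1-y_j^2/4$ with $1-y_j^2/4+(y_j/2)^{2r}$. The new factor is nonnegative on $\R$, hence a sum of squares. On $[-1,1]$ it is at most $1+2\cdot4^{-r}$ times the old one. Doing this in every term, we obtain $\tilde Z\in\Sigma_{Dqr}$ with $BZ\preceq\tilde Z\preceq(1+\omega)BZ$ on $\Y$. So $\Vert\tilde Z-BZ\Vert_2\leq\omega\Vert BZ\Vert_2$, which proves (\ref{first}). Together with (\ref{k3}), this settles the case $g_\ba=1$.

Now let $g_\ba=(\delta^2-y_j^2)+2y_ja_j-a_j^2$. Apply (\ref{k3}) to $A$, $a_jA$ and $a_j^2A$. This shows that $\Phi$ is within $4\omega\Vert A\Vert_2$ of
\begin{equation}\label{slices}
\int\vartheta_a(y_j)\,\mathcal K'A^{a}\,d\varphi_j(a),\qquad\vartheta_a(y):=(\delta^2-(y-a)^2)\,k_j(y,a).
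\end{equation}
Here $A^a$ is $A$ with its $j$-th argument fixed at $a$, and $\mathcal K'$ is the analogue of $\mathcal K$ in the other $p-1$ coordinates.

Let $b:=1+\delta/8$. By (\ref{k2}), on $[-b,b]$ we have $-5\omega/w_*\leq\vartheta_a\leq5/w_*$. Outside $[-b,b]$, the extremal property of the Chebyshev polynomial $T_{q+2}$ gives $\vert\vartheta_a(y)\vert\leq(5/w_*)\vert T_{q+2}(y/b)\vert$, and there $\vert T_{q+2}(y/b)\vert\geq1$. So
\[\tilde\vartheta_a(y):=\vartheta_a(y)+\frac5{w_*}\Big(\omega+(y/b)^{2q}\,T_{q+2}(y/b)^2\Big)\]
is nonnegative on $\R$. It is thus a sum of squares of polynomials of degree at most $2q+2$. Since $b^{-2q}\leq\omega$, we have $\vert\tilde\vartheta_a-\vartheta_a\vert\leq10\omega/w_*$ on $[-1,1]$.

Approximate $\mathcal K'A^a$ by (\ref{first}), in $p-1$ coordinates, and multiply the approximation by $\tilde\vartheta_a(y_j)$. This shows that the integrand in (\ref{slices}) is within $C\sqrt N\omega w_*^{-1}\Vert A^a\Vert_2$ of $\Sigma_{D_*}$. The distance to a convex cone is a convex function, and $\int\Vert A^a\Vert_2\,d\varphi_j(a)\leq\Vert A\Vert_2$. The lemma follows from Jensen's inequality.
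\end{proof}

\subsection{Proof of Theorem \ref{th-main}}
Once $C_0$ is fixed, we have $q=O(\delta^{-2}\ell)$, $D=O(\nu^{-2}\delta^{-8}\ell^5)$ and $r=O(\ell)$. Hence $D_*=O(\nu^{-2}\delta^{-10}\ell^7)$, and we choose $C_*$ in (\ref{order}) so that $i\geq2d+2D_*$.

(a) By (\ref{k1}), $\kappa$ has $\varphi$-integral $1$ in each of its two arguments. Integrating in $\y$ and using the marginal constraints gives $L_{\z(\ba)}(1)=1$. Integrating in $\ba$ gives the second identity.

(b) Each block of $\M(\z(\ba),\ba)$ has the form
\[M(\ba)=L_\z\big(h\,g_\ba\,\bv\bv^\top\kappa(\ba,\y)\big),\]
where $(h,g_\ba)$ is $(h_k,1)$ or $(1,g_{j,\ba})$, and $\bv$ is the corresponding vector of monomials. Apply Lemma \ref{sos} to $A(\ba):=M(\ba)_-$. For any $Z\in\Sigma_{D_*}$ we have $L_\z(h\,\bv^\top Z\bv)\geq0$, because $\z$ is feasible and $i\geq d+D_*$. Therefore
\[\Vert A\Vert_2^2=-\int_\Y\langle A(\ba),M(\ba)\rangle\,d\varphi(\ba)=-L_\z(h\,\bv^\top\Phi\,\bv)\leq L_\z\big(h\,\bv^\top(Z-\Phi)\,\bv\big).\]
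The entries of $h\,\bv\bv^\top$ and of $Z-\Phi$ have degree at most $i$. So the Cauchy--Schwarz inequality for $\M_i(\z)\succeq0$ applies, and gives
\[\Vert A\Vert_2^2\leq L_\z\big(\vert h\,\bv\bv^\top\vert^2\big)^{1/2}\,L_\z\big(\vert Z-\Phi\vert^2\big)^{1/2}.\]
The first factor is at most $2N$, by (\ref{bounded}). The second equals $\Vert Z-\Phi\Vert_2$, because $\vert Z-\Phi\vert^2$ is a polynomial in $\y$ alone and $\z$ satisfies the marginal constraints. Taking the infimum over $Z$ yields $\Vert A\Vert_2\leq CN^{3/2}\omega/w_*$.

There are at most $N$ blocks, and so
\[\Big(\int_\Y\df(\z(\ba),\ba)^2\,d\varphi\Big)^{1/2}\leq CN^2\omega/w_*\leq CN^2\nu^{-1}\delta^{-2}\,\omega\log(1/\omega).\]
Since $\omega=(\nu\delta\eta/N)^{C_0}$ and $\delta\leq1/4$, a sufficiently large absolute constant $C_0$ makes this at most $\eta$. It also ensures that $2\omega/w_*\leq\delta$.

(c) By (\ref{k1}), integrating $\kappa$ in $y_j$ removes every term with $j\in S$, and the other terms do not involve $a_j$. This is the first assertion. By the marginal constraints it also gives
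\[L_{\z(\ba)}(y_j)=\int y\,k_j(y,a_j)\,d\varphi_j(y).\]
By (\ref{k1}) and (\ref{k2}), this differs from $a_j$ by at most $\delta+2\omega/w_*\leq2\delta$. \qed

\end{document}
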